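# Complex Operator Shifting: Unbiased and Minimax Solution of Noisy Elliptic Systems from One Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coefficients of an elliptic system are measured with noise, solving the measured system can leave an error that survives grid refinement. Operator shifting reduces this error by rescaling the inverse. We show that the error can be removed, using one observation of each coefficient and no smoothness. For every known multiplicative noise law of small amplitude, we move each observed coefficient to a random point of the complex plane and solve the system once. The real part of the inverse is positive definite and exactly unbiased, and the imaginary part gives an unbiased estimate of the squared error. On every graph, the Frobenius error is locally minimax among all estimators, up to a factor that tends to one with the amplitude. The admissible amplitude is of order $1/\log K$, where $K$ is the coefficient contrast. It does not depend on the size of the system, and its order is sharp. For bounded noise of any size, an extrapolated version converges at an algebraic rate on Poisson problems with arbitrary rough coefficients. Even the best scalar shift can fail to converge on these problems.

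**Key words.** Operator shifting, unbiased estimation, minimax estimation, graph Laplacians, elliptic systems.

## 1. Introduction

Many computations end with a linear system
$$\mathbf A\mathbf x=\mathbf b$$
whose matrix is assembled from measured quantities, such as the conductances $w_e$ of a network. One observes $\hat w_e=z_ew_e$, where the $z_e$ are noise, and assembles $\hat{\mathbf A}$ in place of $\mathbf A$. Inversion is nonlinear, so $\hat{\mathbf A}^{-1}$ is biased. In a large system the fluctuations of the solution tend to average out, while the bias remains.

Etter and Ying [8] asked whether a single noisy system allows a better estimate of $\mathbf A^{-1}$. They introduced *operator shifting*, whose basic form is $(1-\beta)\hat{\mathbf A}^{-1}$, and proved that an oracle choice of $\beta$ reduces the error. The question we address is how far the error can be reduced by *any* method. There is one observation per unknown, and neighboring weights are unrelated, so the weights themselves cannot be recovered. It is therefore not clear that a consistent estimate of the solution exists.

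Our answer is a method we call *complex operator shifting*. We replace each $\hat w_e$ by a random complex number $\xi_e$ and return
$$\tilde{\mathbf G}=\operatorname{Re}\mathbf A(\xi)^{-1}.$$
The rule that produces $\xi_e$ sees only $\hat w_e$ and knows nothing about the graph. Suppose that $\log z_e$ is centered, has variance $v$, and is bounded by $\sigma$. Suppose also that the weights have contrast at most $K$, and that $\sigma(1+\log K)$ is below an absolute constant. We prove three things for every system.

1. **Bias.** The matrix $\tilde{\mathbf G}$ is positive definite, and $\mathbb E\tilde{\mathbf G}=\mathbf A^{-1}$ exactly.
2. **Variance.** Let $V(w)=\sum_e\|w_e\,\partial\mathbf A^{-1}/\partial w_e\|_F^2$. Then
$$\mathbb E\|\tilde{\mathbf G}-\mathbf A^{-1}\|_F^2\le(1+C\sqrt\sigma)\,v\,V(w).$$
Here $vV(w)$ is the error one would make if $\mathbf A^{-1}$ were linear in the log-weights.
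3. **Optimality.** No estimator, biased or not, has error below $(1-C\sqrt\sigma)\,v\,V(w)$ throughout a box of half-width $\sqrt\sigma$ in the log-weights.

The constant $C$ is absolute. For the two-dimensional Poisson problem on an $L\times L$ grid, with small contrast and small fixed noise, the optimal relative squared error has order $vL^{-2}\log^2L$. The error of the best scalar shift can stay bounded away from zero.

The paper is organized as follows. Section 4 describes a kind of complex noise that causes no bias, and Section 5 bounds the variance that it causes. Section 6 converts real measurement noise into noise of this kind and gives the algorithm. Section 7 proves optimality. Section 8 treats bounded noise of arbitrary size, and Section 9 shows that the restrictions on the noise are necessary. Section 10 applies the results to the Poisson equation. Four lemmas are proved in the appendix.

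## 2. Related Work

Our setting comes from Etter and Ying [8]. Their oracle bounds hold for very general noise, and they extended them to nonsymmetric systems in [9]. Their algorithms assume a known noise model, and all of their experiments use independent multiplicative noise on edge weights. That is the model we study. Ma and Ying [15] analyze bootstrap shifts for convex functions when many samples are available. Inversion bias is also studied for sketches and row samples of a given matrix [7, 17].

General methods for debiasing smooth functionals include the iterated bootstrap of Koltchinskii and Zhilova [12] and the recent higher-order corrections of Chang and Kuchibhotla [5]. Their efficiency guarantees require the effective dimension to be small compared with the sample size or the inverse noise variance. Here the noise stays fixed while the number of unknowns grows. We know of no earlier consistency or minimax theorem for rough elliptic systems in this regime.

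The idea of cancelling Gaussian measurement error with imaginary noise is due to Stefanski [20] and Novick and Stefanski [18]. Their identity applies to entire functions, which matrix inversion is not. In fact, Theorem 9.2 shows that our main result is false for Gaussian $\log z_e$. Tate [21] obtained unbiased estimators in location families by deconvolution. What we need is a deconvolution that is a *probability* kernel, since the total variation of a product of signed kernels grows exponentially with the number of edges. One step of our construction uses the classical division method for convolution equations [16].

Analyticity in the conductances is a standard tool for composites [11], and the exact averaging in Section 4 is the mechanism behind Lloyd's model [14]. Our variance argument is closest to that of Rossignol [19]. He showed that the Efron–Stein inequality is sharp up to constants for effective resistances on arbitrary uniformly elliptic networks. Related lattice estimates appear in [1, 10]. We allow complex weights without uniform ellipticity, and we bound the variance in terms of the noiseless network with a constant tending to one.

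Finally, Section 8 combines the base-point expansion of [8] with extrapolation in the spirit of [6] and the radius $1/3$ familiar from Bohr's theorem [2]. Section 9 uses the standard method of two priors, as in [4].

## 3. Basic Assumptions and Notation

We make three assumptions.

1. *Known structure.* We have
$$\mathbf A(w)=\mathbf A_0+\sum_{e=1}^mw_e\mathbf a_e\mathbf a_e^T,$$
where $\mathbf A_0\succeq0$ and $\mathbf a_e\in\mathbb R^n$ are known and $\mathbf A(\mathbf 1)\succ0$. We call these data a *system*. Dirichlet and regularized Laplacians of arbitrary graphs are examples.
2. *Bounded contrast.* The unknown $w$ is an arbitrary point of $W_K=[1/K,1]^m$. By rescaling the $\mathbf a_e$, one may use any other interval with the same ratio of endpoints.
3. *One sample.* We observe $\hat w_e=z_ew_e$, where the $z_e$ are i.i.d. with a known law.

We say that the noise has *amplitude* $\sigma$ if $\varepsilon=\log z$ satisfies $\mathbb E\varepsilon=0$ and $|\varepsilon|\le\sigma$. We then write $v=\mathbb E\varepsilon^2$ and assume $v>0$. Centering is only a normalization, because the law is known. The law may be discrete or asymmetric.

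As in [8], for $\mathbf B,\mathbf R\succeq0$ we measure error by
$$\|\mathbf X\|_{\mathbf B,\mathbf R}=\|\mathbf B^{1/2}\mathbf X\mathbf R^{1/2}\|_F,\qquad\mathcal E_{\mathbf B,\mathbf R}(\hat{\mathbf G};w)=\mathbb E\|\hat{\mathbf G}-\mathbf A(w)^{-1}\|_{\mathbf B,\mathbf R}^2.$$
The choice $\mathbf R=\mathbf b\mathbf b^T$ gives the error of one solution in the $\mathbf B$-norm. The case $\mathbf B=\mathbf R$ includes the Frobenius error and the error of an effective resistance. Estimators may be randomized. The *sensitivity* of the system is
$$V_{\mathbf R}(w)=\sum_ew_e^2\,|\mathbf R^{1/2}\mathbf A(w)^{-1}\mathbf a_e|^4=\sum_e\Big\|w_e\frac{\partial\mathbf A^{-1}}{\partial w_e}\Big\|_{\mathbf R,\mathbf R}^2.$$

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change between lines.

## 4. Warm-up: Noise That Causes No Bias

Let $\mathbb H=\{\rho\in\mathbb C:\operatorname{Re}\rho>0\}$. We measure the distance from $\rho\in\mathbb H$ to $1$ by
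$$d(\rho)=\frac{|\rho-1|}{\sqrt{\operatorname{Re}\rho}}.$$
Note that $(\operatorname{Re}\rho)^{-1/2}\le1+d(\rho)$.

**Definition 4.1.** A random variable $\xi\in\mathbb H$ *represents* $w>0$ if $\mathbb E\,d(\xi/w)^4<\infty$ and $\mathbb Eh(\xi)=h(w)$ for every bounded holomorphic function $h$ on $\mathbb H$.

A uniform point on a small circle about $w$ is an example.

**Theorem 4.2.** *Suppose that $\xi_1,\dots,\xi_m$ are independent and represent $w_1,\dots,w_m$. Write $\mathbf A(\xi)^{-1}=\tilde{\mathbf G}+i\tilde{\mathbf H}$ with $\tilde{\mathbf G},\tilde{\mathbf H}$ real. Then $\tilde{\mathbf G}\succ0$, $\mathbb E\mathbf A(\xi)^{-1}=\mathbf A(w)^{-1}$, and*
$$\mathcal E_{\mathbf B,\mathbf R}(\tilde{\mathbf G};w)=\mathbb E\|\tilde{\mathbf H}\|_{\mathbf B,\mathbf R}^2=\tfrac12\,\mathbb E\|\mathbf A(\xi)^{-1}-\mathbf A(w)^{-1}\|_{\mathbf B,\mathbf R}^2.\tag{4.1}$$
*Moreover, $\mathbb E[\mathbf A(\xi)^{-1}\mid\xi_e]$ is obtained by replacing $\xi_f$ with $w_f$ for all $f\ne e$.*

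*Proof.* The matrix $\mathbf A(\xi)$ is complex symmetric, and its Hermitian part is $\mathbf A(\operatorname{Re}\xi)\succ0$. It is therefore invertible, and
$$\tilde{\mathbf G}=\mathbf A(\xi)^{-*}\mathbf A(\operatorname{Re}\xi)\mathbf A(\xi)^{-1}\succ0,\qquad\|\mathbf A(\xi)^{-1}\|\le\|\mathbf A(\mathbf 1)^{-1}\|\Big(1+\sum_e\frac1{\operatorname{Re}\xi_e}\Big).$$

Let $p$ be a polynomial of degree at most two in the entries of a matrix. For $\eta>0$, the function $p(\mathbf A(\xi+\eta\mathbf 1)^{-1})$ is bounded and holomorphic on $\mathbb H^m$. Integrating out $\xi_f$ therefore replaces it by $w_f$. We may let $\eta\to0$ by dominated convergence, because $\mathbb E(\operatorname{Re}\xi_f)^{-2}<\infty$.

Linear $p$ gives both statements about means. Quadratic $p$ gives $\mathbb EX^2=0$ for each entry $X$ of $\mathbf B^{1/2}(\mathbf A(\xi)^{-1}-\mathbf A(w)^{-1})\mathbf R^{1/2}$. Thus $\mathbb E(\operatorname{Re}X)^2=\mathbb E(\operatorname{Im}X)^2$, which proves (4.1). ∎

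### 4.1. Discussion

We must now produce a variable that represents $w$ when we know only $\hat w$. A first attempt is $\xi=\hat w\,\mathrm e^{\pm i\sqrt v}$ with a fair random sign. Then $\log(\xi/w)=\varepsilon\pm i\sqrt v$ has vanishing first and second moments, so the leading bias cancels. Any remaining bias can still dominate the variance in a large system, and we need cancellation to all orders. Section 6 achieves this by changing the rule on an event of probability $O(\sigma v)$. We first bound the variance.

## 5. Variance in Operator Inner Product Norms

Fix positive weights $w$, and let $\xi_e=w_e\rho_e$ with independent $\rho_e\in\mathbb H$. For now, $\xi_e$ need not represent $w_e$. Put
$$\lambda_e=\operatorname{Re}\rho_e,\qquad d_e=d(\rho_e),\qquad\delta=\max_e(\mathbb Ed_e^4)^{1/4},\qquad\delta_2=\max_e(\mathbb Ed_e^2)^{1/2},$$
and assume $\delta<\infty$. Define
$$\mathbf G=\mathbf A(\xi)^{-1},\qquad\mathbf c_e=\sqrt{w_e}\,\mathbf a_e,\qquad P_{ef}=\mathbf c_e^T\mathbf G\mathbf c_f,\qquad\mathbf u_e=\mathbf R^{1/2}\mathbf G\mathbf c_e.$$
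A superscript $f$ means that $\rho_f$ has been replaced by $1$. In particular, $\mathbf u_f^f$ is independent of $\rho_f$.

We need three deterministic facts. First, taking $\mathbf x=\mathbf G\mathbf c_e$ gives
$$\sum_f\lambda_f|P_{ef}|^2\le\operatorname{Re}\mathbf x^*\mathbf A(\xi)\mathbf x=\operatorname{Re}P_{ee}.\tag{5.1}$$
The term $f=e$ shows that $|P_{ee}|\le1/\lambda_e$. Hence the symmetric nonnegative matrix
$$\Pi_{ef}=\lambda_e\lambda_f|P_{ef}|^2$$
has row sums at most one, and is a contraction on $\ell^2$.

Second, the resolvent identity reads
$$\mathbf G-\mathbf G^f=-(\rho_f-1)\mathbf G\mathbf c_f\mathbf c_f^T\mathbf G^f=-(\rho_f-1)\mathbf G^f\mathbf c_f\mathbf c_f^T\mathbf G.\tag{5.2}$$
It implies
$$\mathbf u_e-\mathbf u_e^f=-(\rho_f-1)P_{ef}\mathbf u_f^f,\qquad\mathbf u_e^e=\big(1+(\rho_e-1)P_{ee}^e\big)\mathbf u_e.\tag{5.3}$$

Third, (5.1) with $\rho_e=1$ shows that $P_{ee}^e=(1+\omega)/2$ for some $|\omega|\le1$. The last factor in (5.3) is then $\frac12(\rho_e+1)+\frac12(\rho_e-1)\omega$. Since $|\rho_e+1|^2=\lambda_e(d_e^2+4)$, its modulus divided by $\sqrt{\lambda_e}$ lies between the reciprocal numbers $\frac12(\sqrt{d_e^2+4}\pm d_e)$. Therefore
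$$(1+d_e)^{-1}|\mathbf u_e^e|\le\sqrt{\lambda_e}\,|\mathbf u_e|\le(1+d_e)|\mathbf u_e^e|.\tag{5.4}$$

The probabilistic input is the Efron–Stein inequality [3] and a standard consequence of it.

**Lemma 5.1.** *Let $Y\in L^4$ be a vector-valued function of independent variables. Let $Y^f$ not depend on the $f$-th variable, and put $S=\sum_f|Y-Y^f|^2$. Then*
$$\mathbb E|Y-\mathbb EY|^2\le\mathbb ES,\qquad\mathbb E|Y-\mathbb EY|^4\le81\,\mathbb ES^2.$$
*The first inequality needs only $Y\in L^2$.*

To use it we must control fourth powers of the $\mathbf u_e$. On a lattice this would be a regularity estimate. The next proposition replaces regularity by independence and holds for every system.

**Proposition 5.2.** *Let $\bar{\mathbf u}_e=\mathbb E[\mathbf u_e\mid\rho_e]$, and set*
$$N^4=\sum_e\mathbb E|\mathbf u_e^e|^4,\qquad\bar N^4=\sum_e\mathbb E\,\lambda_e^2|\bar{\mathbf u}_e|^4.$$
*Then $N<\infty$ and $(1-4\delta)N\le\bar N$.*

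*Proof.* When $\rho_e=1$, the energy in (5.1) is at most one. So $|\mathbf u_e^e|^2$ is bounded by a system-dependent multiple of $1+\sum_f1/\lambda_f$, which gives $N<\infty$.

Apply Lemma 5.1 to $\mathbf u_e$ conditionally on $\rho_e$. By (5.3), the sum $S_e=\sum_{f\ne e}|\mathbf u_e-\mathbf u_e^f|^2$ satisfies
$$\lambda_eS_e\le\sum_f\Pi_{ef}\,d_f^2|\mathbf u_f^f|^2.$$
Since $\Pi$ is a contraction for every outcome,
$$\sum_e\mathbb E\,\lambda_e^2|\mathbf u_e-\bar{\mathbf u}_e|^4\le81\,\mathbb E\sum_e(\lambda_eS_e)^2\le81\sum_f\mathbb E\,d_f^4|\mathbf u_f^f|^4\le81\,\delta^4N^4.$$
On the other hand, (5.4), independence and Jensen's inequality give
$$\sum_e\mathbb E\,\lambda_e^2|\mathbf u_e|^4\ge(1+\delta)^{-4}N^4.$$
Minkowski's inequality now yields $N/(1+\delta)\le\bar N+3\delta N$. ∎

**Theorem 5.3.** *If the $\xi_e$ represent the $w_e$ and $\delta\le1/8$, then*
$$\mathcal E_{\mathbf B,\mathbf R}(\tilde{\mathbf G};w)\le\tfrac12(1+C\delta)(\delta_2+\delta^2)^2\sqrt{V_{\mathbf B}(w)V_{\mathbf R}(w)}.$$

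*Proof.* By Theorem 4.2, $\bar{\mathbf u}_e$ is the value of $\mathbf u_e$ when $\rho_f=1$ for all $f\ne e$. Applying (5.4) to that configuration gives
$$\sqrt{\lambda_e}\,|\bar{\mathbf u}_e|\le(1+d_e)\,|\mathbf R^{1/2}\mathbf A(w)^{-1}\mathbf c_e|.$$
Thus $\bar N^4\le(1+\delta)^4V_{\mathbf R}(w)$, and Proposition 5.2 gives $N^4\le(1+C\delta)V_{\mathbf R}(w)$. The same holds with $\mathbf B$ in place of $\mathbf R$.

By (5.2) and (5.4),
$$\|\mathbf G-\mathbf G^f\|_{\mathbf B,\mathbf R}\le d_f(1+d_f)\,|\mathbf B^{1/2}\mathbf G^f\mathbf c_f|\,|\mathbf R^{1/2}\mathbf G^f\mathbf c_f|.$$
The factor $d_f(1+d_f)$ is independent of the others and has $L^2$ norm at most $\delta_2+\delta^2$. The Efron–Stein inequality, the Cauchy–Schwarz inequality and (4.1) finish the proof. ∎

## 6. Constructing the Complex Shift

Assume that the noise has amplitude $\sigma$ and that
$$\sigma(1+\log K)\le c_0\tag{6.1}$$
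for a sufficiently small absolute constant $c_0$. We work on one edge. Rescale so that $\theta=\log w$ satisfies $|\theta|\le\frac12\log K$. The observation $y=\log\hat w=\theta+\varepsilon$ then lies in $[-\Lambda,\Lambda]$, where $\Lambda=1+\frac12\log K$.

Let $h$ be bounded and holomorphic on $\mathbb H$. The Poisson formula for the strip $|\operatorname{Im}x|<\pi/6$ is
$$h(\mathrm e^x)=\int_{\mathbb R}k(x-s)H(s)\,ds,\qquad k(x)=\frac3{\pi\cosh3x},\qquad H(s)=\frac12\sum_\pm h(\mathrm e^{s\pm i\pi/6}).\tag{6.2}$$
It holds for real $x$, and hence throughout the strip by analytic continuation. It therefore suffices to find an unbiased estimator of the density $k(\theta-\cdot)$ that is itself a probability density. The following lemma supplies one.

**Lemma 6.1 (Positive deconvolution).** *Under (6.1), there is a real Borel function $g$ on $[-\Lambda,\Lambda]\times\mathbb R$ such that*

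1. *$\mathbb E\,g(\theta+\varepsilon,s)=k(\theta-s)$ for all $|\theta|\le\frac12\log K$ and all $s$;*
2. *$\int g(y,s)\,ds=1$ for all $y$;*
3. *$\big|g(y,s)-k(y-s)+\frac v2k''(y-s)\big|\le C\sigma v\,k(y-s)$ for all $y$ and $s$.*

Sampling $s$ from $g(y,\cdot)$ and returning $\mathrm e^{s\pm i\pi/6}$ would already remove the bias, but it would add noise of order one. Property 3 lets us take the small step of Section 4.1 most of the time. Put
$$k_v(x)=\tfrac12\big(k(x+i\sqrt v)+k(x-i\sqrt v)\big).$$
This function is real, and it has integral one by (6.2). Taylor's formula and the derivative bounds (A.1) give $k_v=k-\frac v2k''+O(v^2k)$. Hence $k/2\le k_v\le2k$, and
$$|g(y,s)-k_v(y-s)|\le p_*\,k_v(y-s),\qquad p_*=C\sigma v<1.$$
It follows that
$$q(y,s)=k_v(y-s)+\frac{g(y,s)-k_v(y-s)}{p_*}$$
is a probability density in $s$, bounded by $4k(y-s)$.

> **Algorithm 1: Complex Operator Shifting**
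>
> **Input:** observed weights $\hat w$, the noise law, the contrast bound $K$, and a right-hand side $\mathbf b$.
>
> **Output:** an estimate $\tilde{\mathbf x}$ of $\mathbf A(w)^{-1}\mathbf b$, and an estimate of its squared error.
>
> 1. Independently for each $e$, draw a fair sign. With probability $1-p_*$, set $\xi_e=\hat w_e\mathrm e^{\pm i\sqrt v}$. Otherwise draw $s\sim q(\log\hat w_e,\cdot)$ and set $\xi_e=\mathrm e^{s\pm i\pi/6}$.
> 2. Solve $\mathbf A(\xi)\mathbf x=\mathbf b$.
> 3. Return $\tilde{\mathbf x}=\operatorname{Re}\mathbf x$ and the error estimate $\|\operatorname{Im}\mathbf x\|_{\mathbf B}^2$.

Step 1 is a one-dimensional sampling problem that does not depend on the system. The matrix in step 2 has the sparsity pattern of $\hat{\mathbf A}$.

Let us check that $\xi$ represents $w$. We apply (6.2) at $x=y\pm i\sqrt v$ and use $(1-p_*)k_v+p_*q=g$ to get
$$\mathbb E[h(\xi)\mid y]=\int g(y,s)H(s)\,ds.$$
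Lemma 6.1 and (6.2) at $x=\theta$ then give $\mathbb Eh(\xi)=h(w)$.

For the moments, we use
$$d(\mathrm e^{x+i\phi})^2=\frac{2(\cosh x-\cos\phi)}{\cos\phi}.$$
On the first branch, $d(\xi/w)^2=(1+O(\sigma^2))(\varepsilon^2+v)$. On the second, $d(\xi/w)^4\le C\mathrm e^{2|s-\theta|}$, which has bounded integral against $q$. Consequently,
$$\delta_2^2\le2v(1+C\sigma),\qquad\delta^4\le C\sigma v.$$
Substituting these bounds into Theorems 4.2 and 5.3 proves our main upper bound.

**Theorem 6.2.** *There are absolute constants $c_0,C>0$ with the following property. Let the noise have any known law of amplitude $\sigma$, with $\sigma(1+\log K)\le c_0$. Draw $\xi$ by Algorithm 1, and write $\mathbf A(\xi)^{-1}=\tilde{\mathbf G}+i\tilde{\mathbf H}$. Then, for every system, every $w\in W_K$ and all $\mathbf B,\mathbf R\succeq0$,*
$$\tilde{\mathbf G}\succ0,\qquad\mathbb E\tilde{\mathbf G}=\mathbf A(w)^{-1},$$
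$$\mathcal E_{\mathbf B,\mathbf R}(\tilde{\mathbf G};w)=\mathbb E\|\tilde{\mathbf H}\|_{\mathbf B,\mathbf R}^2\le(1+C\sqrt\sigma)\,v\sqrt{V_{\mathbf B}(w)V_{\mathbf R}(w)}.$$

## 7. Optimality

When $\mathbf B=\mathbf R$, the bound is sharp on each individual system. This remains true against estimators designed for that system and that $\mathbf R$, even if they know the weights to within a factor $\mathrm e^{\pm\sqrt\sigma}$.

**Theorem 7.1.** *Let the noise have amplitude $\sigma\le c_0$. Fix a system, a matrix $\mathbf R\succeq0$ and positive weights $w^0$. For every estimator $\hat{\mathbf G}$ there is a $w$ with $\max_e|\log(w_e/w_e^0)|\le\sqrt\sigma$ such that*
$$\mathcal E_{\mathbf R,\mathbf R}(\hat{\mathbf G};w)\ge(1-C\sqrt\sigma)\,v\,V_{\mathbf R}(w).$$

*Proof.* Let $\ell=\sqrt\sigma$, and draw $w_e=w_e^0\mathrm e^{\theta_e}$ with the $\theta_e$ independent and uniform on $[-\ell,\ell]$. It suffices to prove the inequality on average over this prior. We use the notation of Section 5 with base weights $w^0$ and $\rho_e=\mathrm e^{\theta_e}$, so that $d_e\le2\ell$.

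The data are equivalent to $y_e=\theta_e+\varepsilon_e$. Let
$$\varphi_e=\theta_e-\mathbb E[\theta_e\mid y_e],\qquad v_*=\mathbb E\varphi_e^2.$$
The event $|y_e|\le\ell-\sigma$ has probability $1-\sigma/\ell=1-\ell$. On this event, the conditional law of $\varepsilon_e$ given $y_e$ is its original law. Therefore $v_*\ge(1-\ell)v$.

The $\varphi_e$ are orthogonal to one another and to every square-integrable estimator. Other estimators have infinite average error. With $\mathbf F=\mathbf R^{1/2}\mathbf G\mathbf R^{1/2}$, Bessel's inequality gives
$$\mathbb E\,\mathcal E_{\mathbf R,\mathbf R}(\hat{\mathbf G};w)\ge v_*^{-1}\sum_e\|\mathbb E[\varphi_e\mathbf F]\|_F^2.\tag{7.1}$$

By (5.2) and (5.3),
$$\mathbf F=\mathbf F^e-\psi(\theta_e)\,\mathbf u_e^e(\mathbf u_e^e)^T,\qquad\psi(\theta)=\frac{\mathrm e^\theta-1}{1+(\mathrm e^\theta-1)P_{ee}^e}.$$
All quantities with superscript $e$ are independent of $(\theta_e,y_e)$. Since $P_{ee}^e\in[0,1]$, we have $\psi'\ge\mathrm e^{-\ell}$ on $[-\ell,\ell]$. With the other weights fixed, it follows that
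$$\operatorname{cov}(\psi(\theta_e),\theta_e\mid y_e)\ge\mathrm e^{-\ell}\operatorname{var}(\theta_e\mid y_e).$$
Taking expectations,
$$-\mathbb E[\varphi_e\mathbf F]\succeq\mathrm e^{-\ell}v_*\,\mathbb E[\mathbf u_e^e(\mathbf u_e^e)^T]\succeq\mathrm e^{-\ell}v_*\,(\mathbb E\mathbf u_e^e)(\mathbb E\mathbf u_e^e)^T.$$
The right side of (7.1) is thus at least $\mathrm e^{-2\ell}v_*\sum_e|\mathbb E\mathbf u_e^e|^4$.

Finally, (5.3) gives $|\bar{\mathbf u}_e-\mathbb E\mathbf u_e^e|\le C\ell\,\mathbb E|\mathbf u_e^e|$. Proposition 5.2 and Minkowski's inequality then imply
$$\sum_e|\mathbb E\mathbf u_e^e|^4\ge(1-C\ell)N^4.$$
By (5.4), we also have $\mathbb EV_{\mathbf R}(w)=\sum_e\mathbb E\lambda_e^2|\mathbf u_e|^4\le(1+2\ell)^4N^4$. Combining these estimates proves the theorem. ∎

## 8. Large Noise and Base-point Extrapolation

We now assume only that $0\le z\le\bar z$ and $\mathbb Ez=1$, and we allow any $K$. This covers the two-point and edge-deletion models in the experiments of [8]. The plan is to estimate the inverse without bias at
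$$w^t=\mathbf 1-t(\mathbf 1-w)$$
for small $t$, and then extrapolate to $t=1$.

The statistic
$$\mu_j(\hat w_e)=\sum_{l=0}^j\binom jl\frac{(-\hat w_e)^l}{\mathbb Ez^l}$$
is unbiased for $(1-w_e)^j$. Since $\mathbb Ez^l\ge1$, it is bounded in absolute value by $(2\bar z)^j$. Because $2\sum_{j\ge1}3^{-j}=1$, the function
$$\frac1{2\pi}\Big(1+2\sum_{j\ge1}(6\bar z)^{-j}\mu_j(\hat w_e)\cos j\phi\Big)$$
is a probability density on $[0,2\pi]$. Draw $\phi_e$ from it, independently for each edge, and let $\omega_e=6\bar z\,\mathrm e^{i\phi_e}$. Then $\mathbb E\omega_e^j=(1-w_e)^j$ for all $j$.

Fix $0<\tau\le1/(100\bar z)$, and put $\xi_e^t=1-t\omega_e$ for $0\le t\le\tau$. Expanding $h$ in a power series about $1$ shows that $\xi_e^t$ represents $w_e^t$. Moreover, $d(\xi_e^t/w_e^t)\le1/8$. By Theorem 5.3, $\operatorname{Re}\mathbf A(\xi^t)^{-1}$ is unbiased for $\mathbf A(w^t)^{-1}$, with $(\mathbf R,\mathbf R)$-error at most $CV_{\mathbf R}(w^t)$.

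Take nodes $t_j=j\tau/J$ for $0\le j\le J$, or the single node $0$ if $J=0$. Let $b_j$ be the Lagrange weights for evaluation at $1$, and define
$$\hat{\mathbf G}_J=\sum_{j=0}^Jb_j\operatorname{Re}\mathbf A(\xi^{t_j})^{-1}.$$
We have $|b_j|\le(J/\tau)^J/(j!\,(J-j)!)$, so $\sum_j|b_j|\le(2\mathrm e/\tau)^J$.

**Theorem 8.1.** *Suppose that $0<\nu\le1$ and that*
$$V_{\mathbf R}(w')\le\nu\,\|\mathbf A(\mathbf 1)^{-1}\|_{\mathbf R,\mathbf R}^2\qquad\text{for all }w'\in[1-\tau,1]^m.\tag{8.1}$$
*Take $J=\lfloor\log(1/\nu)/(4\log(2\mathrm e/\tau))\rfloor$. Then, for all $w\in W_K$,*
$$\mathcal E_{\mathbf R,\mathbf R}(\hat{\mathbf G}_J;w)\le C\nu^\alpha\|\mathbf A(w)^{-1}\|_{\mathbf R,\mathbf R}^2,\qquad\alpha=\frac1{2K\log(2\mathrm e/\tau)}.$$

*Proof.* Write $\mathbf A(w^t)=\mathbf A(\mathbf 1)^{1/2}(\mathbf I-t\mathbf X)\mathbf A(\mathbf 1)^{1/2}$, where $0\preceq\mathbf X\preceq(1-1/K)\mathbf I$. For $0\le x<1$, the interpolation error is
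$$\frac1{1-x}-\sum_j\frac{b_j}{1-t_jx}=\frac1{1-x}\prod_{j=0}^J\frac{x(1-t_j)}{1-t_jx}\in\Big[0,\frac{x^{J+1}}{1-x}\Big].$$
Therefore
$$0\preceq\mathbf A(w)^{-1}-\mathbb E\hat{\mathbf G}_J\preceq\mathrm e^{-(J+1)/K}\mathbf A(w)^{-1}.$$
The seminorm $\|\cdot\|_{\mathbf R,\mathbf R}$ is monotone on positive semidefinite matrices, and $\mathbf A(\mathbf 1)^{-1}\preceq\mathbf A(w)^{-1}$. Adding squared bias and variance, the relative error is at most
$$\mathrm e^{-2(J+1)/K}+C\nu(2\mathrm e/\tau)^{2J}\le\nu^\alpha+C\nu^{1/2}.$$
Since $\alpha\le1/2$, the result follows. ∎

Condition (8.1) involves only nearly constant weights, even when the true weights have high contrast.

## 9. Necessity of the Assumptions

Call $\Gamma<\infty$ *attainable* for a noise law and a contrast $K$ if, for every system and every $\mathbf R$, some estimator satisfies $\mathcal E_{\mathbf R,\mathbf R}\le\Gamma V_{\mathbf R}$ on $W_K$. Theorem 6.2 says that $(1+C\sqrt\sigma)v$ is attainable under (6.1).

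Let $\mu$ be the law of $\varepsilon$, and put $\ell=\frac12\log K$ and $\Phi(\theta)=1/(1+\mathrm e^\theta)$.

**Lemma 9.1.** *Let $\pi$ be a probability measure and $\chi$ a signed measure of total mass zero, both finitely supported in $[-\ell,\ell]$. Suppose that a Borel function $g:\mathbb R\to[0,1]$ satisfies $\int g\,d(\chi*\mu)=0$, and that $g(\theta+\varepsilon)=\Phi(\theta)$ almost surely when $\theta\sim\pi$. Suppose also that*
$$I=\int\Big(\frac{d(\chi*\mu)}{d(\pi*\mu)}\Big)^2d(\pi*\mu)$$
*exists and lies in $(0,\infty)$. Then every attainable $\Gamma$ satisfies*
$$\Big(\int\Phi\,d\chi\Big)^2\le128\,\Gamma I\int(\Phi')^2d\pi.$$

**Theorem 9.2.**

1. *If $\varepsilon=\pm\sigma$ with equal probabilities, $\sigma\le1$ and $\sigma\log K\ge20$, then every attainable $\Gamma$ is at least $c\sqrt K$.*
2. *If $\varepsilon\sim\mathcal N(0,v)$, then no $\Gamma$ is attainable, for any $v>0$ and $K>1$.*
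3. *Let $z\sim p^{-1}\mathrm{Ber}(p)$ with $p\le\mathrm e^{-5}$, and let $K\ge2$. There are systems and matrices $\mathbf R$ satisfying (8.1) with arbitrarily small $\nu$, for which every estimator has worst-case relative squared error at least $c\,\nu^{5/\log(1/p)}$.*

Thus (6.1) is sharp up to its constant, and boundedness cannot be replaced by Gaussian tails. For fixed $K\ge2$, the exponent in Theorem 8.1 with $\tau=1/(100\bar z)$ has the right order as $\bar z\to\infty$.

*Proof.* **Part 1.** Consider
$$\Sigma(x)=\sum_{j\in\mathbb Z}(-1)^j\big(\Phi(x+2j\sigma)-\Phi(x+2(j+1)\sigma)\big).$$
This is a square wave of frequency $\omega=\pi/(2\sigma)$ convolved with the logistic density $-\Phi'$. The Fourier transform of that density is $\pi\omega/\sinh\pi\omega$. The first Fourier coefficient of $\Sigma$ therefore gives
$$\max|\Sigma|\ge\frac{2\omega}{\sinh\pi\omega}\ge\mathrm e^{-5/\sigma}\ge K^{-1/4}.$$
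Choose $x_0\in[-\ell,-\ell+2\sigma)$ attaining the maximum. Let $x_j=x_0+2j\sigma$, and let $x_r$ be the last such point in $[-\ell,\ell]$. Set
$$\chi=\sum_{j=0}^{r-1}(-1)^j(\delta_{x_j}-\delta_{x_{j+1}}).$$
The omitted terms of $\Sigma(x_0)$ total at most $2\mathrm e^2K^{-1/2}$ in absolute value. Since $K\ge\mathrm e^{20}$, we get $|\int\Phi\,d\chi|\ge\frac12K^{-1/4}$.

The convolution telescopes:
$$\chi*\mu=\tfrac12(\delta_{x_0-\sigma}-\delta_{x_0+\sigma})-\tfrac{(-1)^r}2(\delta_{x_r-\sigma}-\delta_{x_r+\sigma}).$$
Apply Lemma 9.1 with the prior $\frac12(\delta_{x_0}+\delta_{x_r})$. Take $g=\Phi(x_0)$ on the negative half-line and $g=\Phi(x_r)$ elsewhere. Here $I=4$, and $(\Phi')^2\le\mathrm e^4/K$ at both atoms. Hence $\Gamma\ge c\sqrt K$.

**Part 2.** Apply Lemma 9.1 with the prior $\delta_0$, with $g=1/2$, and with $\chi$ a $j$-th difference quotient at zero. As the step tends to zero, $I$ tends to $j!/v^j$, by the formula for the norm of a Hermite polynomial. So $\Phi^{(j)}(0)^2\le C\Gamma\,j!/v^j$ for all $j\ge1$. This would make $\Phi$ entire, but $\Phi$ has a pole at $i\pi$.

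**Part 3.** Let $\mathbf A(w)$ be diagonal of size $n=\lfloor p^{-l}/2\rfloor$, each diagonal entry being the sum of its own block of $l$ weights. Take $\mathbf R=\mathbf 1\mathbf 1^T$, so that the target is the scalar $F=\operatorname{tr}\mathbf A(w)^{-1}$. The relative sensitivity in (8.1) is at most $C/(nl)$. Thus $\nu=p^l$ is valid for large $l$.

Draw the blocks independently and uniformly from $\{1/2,1\}^l$, conditioned on having an even number of halves under one prior and an odd number under the other. Any $l-1$ weights of a block have the same law under both priors. So the two laws of the data are within total variation distance $np^l\le1/2$.

The means of $F$ differ by $n2^{1-l}$ times an $l$-th difference of $1/x$ with step $1/2$. In absolute value this is at least
$$n\,4^{-l}\,l!/l^{l+1}\ge(n/l)(4\mathrm e)^{-l}.$$
Under either prior, $F\le2n/l$ and $\operatorname{var}F\le n/l^2$. The two-point inequality (A.3) now bounds the worst-case relative error below by $c(4\mathrm e)^{-2l}-C/n$. Since $(4\mathrm e)^2<\mathrm e^5$, this is at least $c\,\mathrm e^{-5l}=c\,\nu^{5/\log(1/p)}$ for large $l$. ∎

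## 10. The Poisson Equation on a Rough Background

Let $\mathbf A(w)$ be the weighted Dirichlet Laplacian on $\{1,\dots,L\}^D$, where $L\ge2$ and $D\le3$. We use the relative error of [8],
$$\mathbb E\|\hat{\mathbf G}-\mathbf A^{-1}\|_F^2\big/\|\mathbf A^{-1}\|_F^2.$$
Put $r_L=L^{-2}\log^2L$ for $D=2$, and $r_L=L^{-1}$ for $D=1,3$.

**Lemma 10.1.** *There is an absolute constant $K_0>1$ such that, uniformly over $w\in W_{K_0}$,*
$$\|\mathbf A(w)^{-1}\|_F^2\asymp L^4,\qquad V_{\mathbf I}(w)\asymp r_LL^4.$$

**Theorem 10.2.**

1. *For every $K$ and every known bounded nonnegative noise law with mean one, there is an $\alpha>0$ such that the extrapolated estimator has relative error $O(r_L^\alpha)$, uniformly over $W_K$.*
2. *Let $1<K<K_0$, and let the amplitude $\sigma$ be sufficiently small in terms of $K$. The minimax relative error over $W_K$ has order $v\,r_L$, and Algorithm 1 attains it.*
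3. *Under the assumptions of part 2, with $D=2$, there are weights in $W_K$ for which*
$$\liminf_{L\to\infty}\frac{\mathbb E\min_{\beta\in\mathbb R}\|(1-\beta)\hat{\mathbf A}^{-1}-\mathbf A^{-1}\|_F^2}{\|\mathbf A^{-1}\|_F^2}>0.$$

*Proof.* Part 1 follows from Lemma 10.1 and Theorem 8.1 with $\tau=\min\{1/(100\bar z),\,1-1/K_0\}$. Part 2 follows from Lemma 10.1 and Theorems 6.2 and 7.1. The box in Theorem 7.1 fits inside $W_K$ once $2\sqrt\sigma\le\log K$.

For part 3, give the horizontal edges weight $1$ and the vertical edges weight $1/K$. We may normalize $\mathbb Ez=1$, since $\beta$ absorbs scalars. Let $\boldsymbol\psi_1,\boldsymbol\psi_2$ be the unit sine modes with frequencies $(2,1)$ and $(1,2)$. They are eigenvectors of $\mathbf A$. Set
$$X_j=\frac{\boldsymbol\psi_j^T\hat{\mathbf A}^{-1}\boldsymbol\psi_j}{\boldsymbol\psi_j^T\mathbf A^{-1}\boldsymbol\psi_j}.$$
Both denominators have order $L^2$.

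With $\hat{\mathbf Z}=\hat{\mathbf A}-\mathbf A$, we have
$$\hat{\mathbf A}^{-1}=\mathbf A^{-1}-\mathbf A^{-1}\hat{\mathbf Z}\mathbf A^{-1}+\mathbf A^{-1}\hat{\mathbf Z}\hat{\mathbf A}^{-1}\hat{\mathbf Z}\mathbf A^{-1}.$$
Also, $\hat{\mathbf A}^{-1}$ lies between $(1\pm C\sigma)\mathbf A^{-1}$ in the Löwner order. Therefore
$$\mathbb EX_j=1+(1+O(\sigma))\operatorname{var}(z)\,\bar p_j,\qquad\bar p_j=\frac{\sum_ep_ew_e(\mathbf a_e^T\boldsymbol\psi_j)^2}{\sum_ew_e(\mathbf a_e^T\boldsymbol\psi_j)^2},$$
where $p_e=w_e\mathbf a_e^T\mathbf A^{-1}\mathbf a_e\in[0,1]$.

By Rayleigh monotonicity, $p_e$ tends to its value on $\mathbb Z^2$ as the distance from $e$ to the boundary grows. That value is
$$p=\frac1{\pi^2}\int_{[0,\pi]^2}\frac{\sin^2(s/2)}{\sin^2(s/2)+K^{-1}\sin^2(t/2)}\,ds\,dt>\frac12$$
for horizontal edges, and $1-p$ for vertical edges. A boundary layer of fixed width carries a vanishing fraction of the energy of either mode. The horizontal fractions of their energies tend to the distinct numbers $4K/(4K+1)$ and $K/(K+4)$. So $\bar p_1$ and $\bar p_2$ have distinct limits, and $\liminf|\mathbb EX_1-\mathbb EX_2|>0$ for small $\sigma$.

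If $K\mathrm e^{2\sigma}\le K_0$, a constant multiple of $\hat w$ lies in $W_{K_0}$. The Efron–Stein inequality, (5.2), (5.4) and Lemma 10.1 then give
$$\operatorname{var}X_j\le C\sigma^2L^{-4}\,\mathbb EV_{\mathbf I}(\hat w)\to0.$$
Finally, the relative squared error of the best shift is at least
$$c\min_\gamma\sum_{j=1}^2(\gamma X_j-1)^2=c\,\frac{(X_1-X_2)^2}{X_1^2+X_2^2}.$$
The $X_j$ are bounded, so the claim follows. ∎

## 11. Conclusion

For independent noise with a known law of small amplitude, the nonlinearity of inversion has no leading-order statistical cost, whatever the size of the system. One complex solve removes the bias and attains the local minimax error. The table summarizes what is possible in each regime.

| Noise | Upper bound | Lower bound for all estimators |
|---|---|---|
| Amplitude $\sigma\le c_0/(1+\log K)$ | $(1+C\sqrt\sigma)\,vV$, unbiased | $(1-C\sqrt\sigma)\,vV$ on every system |
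| Bounded by $\bar z$ | relative error $C\nu^{c/(K\log2\bar z)}$ | $c\,\nu^{5/\log\bar z}$ on some systems, for edge deletion with large $\bar z$ |
| Log-normal | not treated | no bound $\Gamma V$ holds for all systems |

Several questions remain. We have not optimized $c_0$, and we report no numerical experiments. The lower bound is sharp for $\mathbf B=\mathbf R$, and we do not determine the optimal error for other pairs of norms. Our results also use independence and boundedness, which the oracle bounds of [8] do not need. In particular, they do not cover the gamma noise tested there. A natural next step is to characterize the unbounded noise laws that admit representing variables.

## Appendix A. Proofs of Auxiliary Lemmas

### Proof of Lemma 5.1

The first claim is the Efron–Stein inequality, applied to each real coordinate.

For the second, subtract $\mathbb EY$ from $Y$ and from every $Y^f$, and write $\Delta_f=|Y-Y^f|$. Then
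$$(|Y|^2-|Y^f|^2)^2\le8|Y|^2\Delta_f^2+2\Delta_f^4.$$
Applying the first claim to both $Y$ and $|Y|^2$ gives
$$\mathbb E|Y|^4\le(\mathbb ES)^2+8\,\mathbb E[|Y|^2S]+2\,\mathbb ES^2.$$
With $a^2=\mathbb E|Y|^4$ and $b^2=\mathbb ES^2$, this implies $a^2\le8ab+3b^2$. Hence $a\le9b$. ∎

### Proof of Lemma 6.1

We first construct an estimator with exponentially small bias, and then remove that bias exactly.

For real $x,x'$ we have $k(x+x')\le\mathrm e^{3|x'|}k(x)$. For $|\operatorname{Im}x|\le1/2$ we have $|k(x)|\le Ck(\operatorname{Re}x)$, because $3/2<\pi/2$. Cauchy's estimates give
$$|k^{(j)}(x)|\le C\,j!\,4^j\,k(\operatorname{Re}x),\qquad|\operatorname{Im}x|\le1/4.\tag{A.1}$$

**Step 1: a truncated inverse.** Put $\kappa=v/\sigma^2\le1$ and
$$M(t)=\mathbb E\mathrm e^{t\varepsilon}=\sum_lm_lt^l/l!.$$
Then $m_1=0$, and $|m_l|\le\kappa\sigma^l$ for $l\ge1$. For $|t|\le1/\sigma$ we get $|M(t)-1|\le(\mathrm e-2)\kappa$, and hence $|1/M(t)-1|\le3\kappa$. The Taylor coefficients $\gamma_j$ of $1/M$ thus satisfy
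$$\gamma_0=1,\qquad\gamma_1=0,\qquad\gamma_2=-v/2,\qquad|\gamma_j|\le3\kappa\sigma^j\quad(j\ge1).$$

Let $J=\lfloor1/(16\sigma)\rfloor$ and $g_0=\sum_{j=0}^J\gamma_jk^{(j)}$. Then $\int g_0=1$. By (A.1), on the real line,
$$\big|g_0-k+\tfrac v2k''\big|\le C\kappa\,k\sum_{j=3}^Jj!\,(4\sigma)^j\le C\sigma v\,k.\tag{A.2}$$
In the last step we used that consecutive terms have ratio at most $1/4$.

Expand the residual $r(x)=k(x)-\mathbb Eg_0(x+\varepsilon)$ in derivatives of $k$. The terms of order at most $J$ cancel, leaving
$$r=-\sum_{l>J}r_lk^{(l)},\qquad r_l=\sum_{j=0}^J\frac{\gamma_jm_{l-j}}{(l-j)!}.$$
For $l>J$,
$$l!\,|r_l|\le3\kappa\sigma^l\sum_{j\le J}\binom ljj!\le3\kappa\sigma^l(1+J)^l.$$
Since $4\sigma(1+J)\le1/2$, we conclude that
$$|r(x)|\le C\kappa\,2^{-J}k(\operatorname{Re}x),\qquad|\operatorname{Im}x|\le1/4.$$

**Step 2: unbiased estimators of exponentials.** The estimator $\mathrm e^{ty}/M(t)$ of $\mathrm e^{t\theta}$ fails at zeros of $M$. We avoid them by averaging over a circle.

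We use the minimum modulus theorem [13, Ch. I, Theorem 11]. It states the following. Let $f$ be holomorphic on $|\zeta|\le2\mathrm eR$ with $f(0)=1$, and let $0<\eta\le3\mathrm e/2$. Then
$$\log|f(\zeta)|\ge-\Big(2+\log\frac{3\mathrm e}{2\eta}\Big)\log\max_{|\zeta'|=2\mathrm eR}|f(\zeta')|$$
for all $|\zeta|\le R$ outside a family of discs whose radii sum to at most $4\eta R$.

For $t\in\mathbb C\setminus\{0\}$, apply this to $M$ with $R=2|t|$ and $\eta=1/(512\Lambda)$. The diameters of the excluded discs sum to at most $|t|/(32\Lambda)$. Some circle about $t$ of radius at most $|t|/(16\Lambda)$ therefore avoids them. Since $|M(\zeta)|\le\mathrm e^{\sigma|\zeta|}$, on this circle
$$\log|M|\ge-C\sigma(1+\log\Lambda)|t|\ge-|t|/16,$$
by (6.1).

Let $\varrho(t)\in[0,|t|/(16\Lambda)]$ be the least radius for which $|M|\ge\mathrm e^{-|t|/16}$ on the whole circle. This condition is closed, so $\varrho$ is lower semicontinuous and hence Borel. Define
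$$E_t(y)=\frac1{2\pi}\int_0^{2\pi}\frac{\mathrm e^{\zeta y}}{M(\zeta)}\,d\phi,\qquad\zeta=t+\varrho(t)\mathrm e^{i\phi}.$$
The mean value property gives $\mathbb EE_t(\theta+\varepsilon)=\mathrm e^{t\theta}$. For $|y|\le\Lambda$, we also have
$$|E_t(y)|\le\exp\big(\Lambda|\operatorname{Re}t|+|t|/8\big).$$

**Step 3: removing the residual.** For real $s$, let $h_s(x)=r(x-s)/\cosh4x$. It is holomorphic near the strip $|\operatorname{Im}x|\le1/4$. On that strip, Step 1 gives
$$|h_s(x)|\le C\kappa\,2^{-J}k(s)\,\mathrm e^{-|\operatorname{Re}x|}.$$
Shifting the contour, its Fourier transform satisfies $|\hat h_s(\omega)|\le C\kappa\,2^{-J}k(s)\,\mathrm e^{-|\omega|/4}$. Fourier inversion gives
$$r(\theta-s)=\frac1{4\pi}\sum_\pm\int\hat h_s(\omega)\,\mathrm e^{(\pm4+i\omega)\theta}\,d\omega.$$
Accordingly, define
$$g_1(y,s)=\operatorname{Re}\frac1{4\pi}\sum_\pm\int\hat h_s(\omega)\,E_{\pm4+i\omega}(y)\,d\omega.$$
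By Step 2 the integral converges absolutely, and
$$\mathbb Eg_1(\theta+\varepsilon,s)=r(\theta-s),\qquad|g_1(y,s)|\le C\kappa\,2^{-J}\mathrm e^{4\Lambda}k(s).$$

Finally, set
$$g(y,s)=g_0(y-s)+g_1(y,s)-k(s)\int g_1(y,s')\,ds'.$$
Property 2 is immediate. Property 1 holds because $\int r=0$, so the last term has mean zero.

For property 3, use $k(s)\le\mathrm e^{3\Lambda}k(y-s)$. The last two terms of $g$ are then bounded by $C\kappa\,2^{-J}\mathrm e^{7\Lambda}k(y-s)$. Since $\Lambda\le c_0/\sigma$, we have $2^{-J}\mathrm e^{7\Lambda}\le C\sigma^3$ when $c_0$ is small. As $\kappa\sigma^3=\sigma v$, this and (A.2) complete the proof. ∎

### Proof of Lemma 9.1

We use Le Cam's two-point inequality. If two laws of the data are within total variation distance $1/2$, then every statistic $T$ and all real $a_+,a_-$ satisfy
$$\max_\pm\mathbb E_\pm(T-a_\pm)^2\ge(a_+-a_-)^2/16.\tag{A.3}$$

Rescale the weights so that $\theta_e=\log w_e\in[-\ell,\ell]$. Take $\mathbf A(w)=\operatorname{diag}(1+w_e)$ and $\mathbf R=\mathbf 1\mathbf 1^T$. The target is then $\sum_e\Phi(\theta_e)$, and $V_{\mathbf R}=\sum_e\Phi'(\theta_e)^2$. Let $T$ estimate the target with error at most $\Gamma V_{\mathbf R}$.

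Write $\chi=\chi_+-\chi_-$, where both parts have mass $a$. Put $\eta=1/(2\sqrt{mI})$, with $m$ so large that $a\eta\le1/2$. Draw the $\theta_e$ independently from one of
$$\pi_\pm=(1-a\eta)\pi+\eta\chi_\pm.$$
The two laws of a single observation have chi-squared divergence at most $2\eta^2I=1/(2m)$. By tensorization of relative entropy and Pinsker's inequality, the two laws of the data are within total variation distance $1/2$.

The variable $\Phi(\theta_e)-g(y_e)$ has variance at most $a\eta$ under either prior. Its two means $b_\pm$ differ by $\eta\int\Phi\,d\chi$. The statistic $T'=T-\sum_eg(y_e)$ therefore satisfies
$$\mathbb E_\pm(T'-mb_\pm)^2\le2m\Big(\Gamma\int(\Phi')^2d\pi_\pm+a\eta\Big).$$
Apply (A.3), divide by $m$, and let $m\to\infty$. ∎

### Proof of Lemma 10.1

Let $\mathbf E$ be the matrix with columns $\mathbf a_e$, and put $\mathbf L_0=\mathbf A(\mathbf 1)=\mathbf E\mathbf E^T$. Its unit sine eigenvectors $\boldsymbol\psi_j$, for $j\in\{1,\dots,L\}^D$, have eigenvalues $\mu_j\asymp|j|^2/L^2$. They satisfy $(\mathbf a_e^T\boldsymbol\psi_j)^2\le CL^{-D}\mu_j$. Hence $\|\mathbf L_0^{-1}\|_F^2\asymp L^4$, and
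$$|\mathbf L_0^{-1}\mathbf a_e|^2\le CT_L,\qquad T_L:=L^{-D}\operatorname{tr}\mathbf L_0^{-1}.$$
The quantity $T_L$ has order $L$, $\log L$ and $1$ for $D=1,2,3$. Thus $V_{\mathbf I}(\mathbf 1)\le CL^DT_L^2\asymp r_LL^4$. The Frobenius estimate for general $w$ follows from $\mathbf L_0^{-1}\preceq\mathbf A(w)^{-1}\preceq K_0\mathbf L_0^{-1}$.

The discrete Calderón–Zygmund estimate [1, Theorem 4.4] states that $\mathbf T=\mathbf E^T\mathbf L_0^{-1}\mathbf E$ is bounded on $\ell^4$, uniformly in $L$. The same holds for sequences of Euclidean vectors, as one sees by pairing them with a standard Gaussian vector. The matrix $\mathbf U(w)=\mathbf E^T\mathbf A(w)^{-1}$ satisfies
$$\mathbf U(w)=\mathbf U(\mathbf 1)+\mathbf T\operatorname{diag}(\mathbf 1-w)\,\mathbf U(w).$$
Choose $K_0$ so that $\mathbf T\operatorname{diag}(\mathbf 1-w)$ has norm at most $1/2$ on vector-valued $\ell^4$ for all $w\in W_{K_0}$. Then $V_{\mathbf I}(w)\le16V_{\mathbf I}(\mathbf 1)$.

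For the lower bound, the Cauchy–Schwarz inequality gives
$$V_{\mathbf I}(w)\ge\frac1m\Big(\sum_ew_e|\mathbf A(w)^{-1}\mathbf a_e|^2\Big)^2=\frac{(\operatorname{tr}\mathbf A(w)^{-1})^2}m\ge cL^DT_L^2.\qquad∎$$

## References

[1] M. Biskup, M. Salvi, and T. Wolff, *A central limit theorem for the effective conductance: linear boundary data and small ellipticity contrasts*, Comm. Math. Phys., 328 (2014). arXiv:1210.2371.

[2] H. Bohr, *A theorem concerning power series*, Proc. London Math. Soc. (2), 13 (1914).

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[4] T. T. Cai and M. G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist., 39 (2011).

[5] W. Chang and A. K. Kuchibhotla, *Sharp debiasing for smooth functional estimation in Banach spaces*, arXiv:2604.01470, 2026.

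[6] J. R. Cook and L. A. Stefanski, *Simulation-extrapolation estimation in parametric measurement error models*, J. Amer. Statist. Assoc., 89 (1994).

[7] M. Dereziński, Z. Liao, E. Dobriban, and M. W. Mahoney, *Sparse sketches with small inversion bias*, in Conference on Learning Theory, 2021.

[8] P. A. Etter and L. Ying, *Operator shifting for noisy elliptic systems*, arXiv:2010.09656, 2020.

[9] P. A. Etter and L. Ying, *Operator shifting for general noisy matrix systems*, arXiv:2104.11294, 2021.

[10] A. Gloria and F. Otto, *An optimal variance estimate in stochastic homogenization of discrete elliptic equations*, Ann. Probab., 39 (2011).

[11] K. Golden and G. Papanicolaou, *Bounds for effective parameters of heterogeneous media by analytic continuation*, Comm. Math. Phys., 90 (1983).

[12] V. Koltchinskii and M. Zhilova, *Efficient estimation of smooth functionals in Gaussian shift models*, arXiv:1810.02767, 2018.

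[13] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, revised ed., American Mathematical Society, 1980.

[14] P. Lloyd, *Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states*, J. Phys. C, 2 (1969).

[15] C. Ma and L. Ying, *Correcting convexity bias in function and functional estimate*, arXiv:2208.07996, 2022.

[16] B. Malgrange, *Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution*, Ann. Inst. Fourier, 6 (1956).

[17] C. Niu, S. Garg, M. Dereziński, and Z. Liao, *Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions*, arXiv:2605.24955, 2026.

[18] S. J. Novick and L. A. Stefanski, *Corrected score estimation via complex variable simulation extrapolation*, J. Amer. Statist. Assoc., 97 (2002).

[19] R. Rossignol, *Noise-stability and central limit theorems for effective resistance of random electric networks*, Ann. Probab., 44 (2016), pp. 1053–1106.

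[20] L. A. Stefanski, *Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models*, Comm. Statist. Theory Methods, 18 (1989).

[21] R. F. Tate, *Unbiased estimation: functions of location and scale parameters*, Ann. Math. Statist., 30 (1959), pp. 341–366.
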